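# A Short Proof of LP Tightness for Almost Balanced Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary pairwise graphical model is almost balanced if deleting one variable removes all its frustrated cycles. Weller, Rowland and Sontag (2016) proved that for such a model, the linear programming relaxation of MAP inference over the triplet-consistent polytope, LP+TRI, is tight. Their proof is a long case analysis, partly checked by computer. We give an elementary proof of a few lines. Each variable is assigned an interval, and is set to 1 if a single uniform random number falls in that interval. Once variables are suitably flipped, the LP constraints show directly that this rounding loses nothing in expectation. The same argument gives the LP optimum of an almost balanced model when the marginal of the special variable is fixed, and proves tightness for binary pairwise models in which every block is almost balanced.

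## 1 Introduction

Finding a most likely configuration of a graphical model, the MAP problem, is NP-hard even for binary variables with pairwise interactions. A common approach is to optimize the score over a polytope of locally consistent pseudo-marginals. The relaxation is *tight* if some optimum is integral, in which case it has the exact MAP value.

Two standard choices are the local polytope LOC and the smaller triplet-consistent polytope TRI, which are successive levels of the hierarchy of Sherali and Adams (1990). LP+LOC is tight for balanced models. The main theorem of Weller, Rowland and Sontag (2016), hereafter WRS, is that LP+TRI is tight for almost balanced models.

We give a new proof of this theorem. For binary pairwise models with arbitrary real potentials, we show the following.

- LP+TRI is tight for every almost balanced model (Theorem 2; Theorem 8 of WRS).
- In such a model, the optimum with the special variable's marginal fixed is linear in that marginal, and is attained by a mixture of two configurations (Theorem 3; Theorems 9 and 11 of WRS).
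- LP+TRI is tight whenever every block is almost balanced, as WRS also showed (Theorem 6).

The contribution is the proof, whose substance is Lemma 4. It uses no LP duality, no flow theorem and no description of the vertices of a polytope. It does not assume the tightness of LP+LOC. No outside result is needed beyond elementary facts about graphs.

### 1.1 Related Work

WRS fix the marginal of the special variable and construct a symmetric perturbation of a candidate optimal vertex. Checking that the perturbation preserves all tight constraints takes up most of their supplement, and several cases are settled by a MATLAB program.

Weller (2016) characterized the sign patterns for which LP+TRI is always tight by a forbidden odd-$K_5$ minor; see also Michini (2021). This covers almost balanced models, but rests on the much deeper theorem of Guenin (2001), which has a shorter proof by Schrijver (2002).

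Rowland, Pacchiano and Weller (2017) strengthened the WRS theorem. As we recall their work, it shows by a primal-dual argument that only triplets containing the special variable are needed. Our proof also gives this refinement (§3.3), and we do not claim it as new. We have not been able to consult their full text, so our comparison with their proof rests on this recollection.

The ideas that we combine are classical. Rounding all variables against one threshold is the standard method for attractive models (Lovász, 1983; Bertsimas, Teo and Vohra, 1999). Splitting a fractional point according to the value of one variable is basic to lift-and-project methods (Sherali and Adams, 1990; Lovász and Schrijver, 1991). There is also a close connection with the two-commodity flow theorem of Hu (1963). Barahona (1983) used that theorem for max-cut in graphs where two vertices meet all odd cycles, and Linial, London and Rabinovich (1995) treated two commodities through the isometry between the $\ell_1$ and $\ell_\infty$ planes. We explain these connections in §5.

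## 2 Preliminaries

A binary pairwise model on a graph $(V,E)$ gives each configuration $x\in\{0,1\}^V$ the score

$$
f(x)=\sum_{i\in V}\theta_i x_i+\sum_{ij\in E}W_{ij}x_ix_j .
$$

Up to a constant, any binary pairwise potentials can be written in this form. We omit edges of weight zero. An edge is *attractive* if $W_{ij}>0$ and *repulsive* if $W_{ij}<0$. A cycle is *frustrated* if it has an odd number of repulsive edges, and a model is *balanced* if it has no frustrated cycle. A model is *almost balanced* with *special variable* $s$ if deleting $s$ leaves a balanced model. It is *almost attractive* if every edge not incident to $s$ is attractive.

### 2.1 The Polytopes LOC and TRI

A pseudo-marginal vector $q$ has an entry $q_i\in[0,1]$ for each variable and an entry $q_{ij}=q_{ji}$ for each pair of distinct variables. Its score is

$$
f(q)=\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij}.
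$$

The polytope LOC is defined by

$$
\max(0,\,q_i+q_j-1)\le q_{ij}\le\min(q_i,q_j). \tag{1}
$$

The polytope TRI is defined by (1) together with the triangle inequalities (Padberg, 1989): for all distinct $i,j,k$,

$$
q_j+q_{ik}\ge q_{ij}+q_{jk}, \tag{2}
$$

$$
q_{ij}+q_{ik}+q_{jk}\ge q_i+q_j+q_k-1. \tag{3}
$$

We identify a configuration $x$ with the vector $q_i=x_i$, $q_{ij}=x_ix_j$, which is a vertex of TRI. Thus LP+TRI is tight exactly when $\max_{q\in\mathrm{TRI}}f(q)=\max_x f(x)$.

### 2.2 Flipping Variables

To *flip* variable $k$ is to substitute $1-x_k$ for $x_k$. On pseudo-marginals, this replaces $q_k$ by $1-q_k$ and each $q_{kj}$ by $q_j-q_{kj}$. Rewriting the score in the new coordinates gives, up to a constant, a model of the same form in which the edges at $k$ have changed sign. The next lemma is standard; part (ii) goes back to Harary (1953).

**Lemma 1.** *(i) Flipping a variable maps TRI onto itself. (ii) An almost balanced model can be made almost attractive by flipping some variables other than $s$.*

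*Proof.* (i) Let each $\ell_i$ stand for either $x_i$ or $1-x_i$. The constraints (1)–(3) are exactly those obtained from

$$
\ell_i\ell_j\ge0
\qquad\text{and}\qquad
\ell_i\ell_j\ell_k+(1-\ell_i)(1-\ell_j)(1-\ell_k)\ge0
$$

by expanding (the cubic terms cancel) and replacing $x_i$ by $q_i$ and $x_ix_j$ by $q_{ij}$. A flip therefore permutes the constraints of each pair and of each triplet.

(ii) Delete $s$ and take a spanning tree of each component. Working outward from the roots, flip variables so that all tree edges become attractive. Flips preserve the parity of the number of repulsive edges on a cycle. Every other edge closes an unfrustrated cycle with tree edges, so it is now attractive too. ∎

## 3 Results for TRI

Throughout this section, the model is almost balanced with special variable $s$.

**Theorem 2.** *LP+TRI is tight for every almost balanced model.*

The second result uses the terminology of WRS. Call a variable *fractional* if $0<q_i<1$. A pair of fractional variables is *strong up* if $q_{ij}$ equals its upper bound in (1), and *strong down* if it equals its lower bound. These two bounds are distinct. The pair is *locked up* if it is strong up with $q_i=q_j$, and *locked down* if it is strong down with $q_i=1-q_j$. A cycle of strong pairs is *strong frustrated* if an odd number of them are strong down.

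**Theorem 3.** *In an almost balanced model with special variable $s$, let $M_b=\max\{f(x):x_s=b\}$ for $b\in\{0,1\}$. For every $t\in[0,1]$,*

$$
\max\{f(q):q\in\mathrm{TRI},\ q_s=t\}=(1-t)M_0+tM_1 .
$$

*The maximum is attained at a point where every $q_j\in\{0,t,1-t,1\}$, every pair of fractional variables is locked up or locked down, and these pairs form no strong frustrated cycle.*

### 3.1 The Rounding Rule

Given $q\in\mathrm{TRI}$, draw $U$ uniformly from $[-q_s,\,1-q_s]$. Define the intervals

$$
I_s=[-q_s,\;0],\qquad I_i=[-q_{is},\;q_i-q_{is}]\quad(i\ne s),
$$

and set $X_i=1$ if $U\in I_i$, and $X_i=0$ otherwise.

```
        -q_s                    0                  1-q_s
  U       |---------------------|--------------------|
  I_s     [=====================]
  I_i               [===========|===============]
  I_j          [================|======]
                    ^                  ^
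                  -q_is            q_j - q_js
```

*Figure 1: Two intervals that are not nested. The triangle inequality (2) says that their overlap has length at least $q_{ij}$.*

**Lemma 4.** *For every $q\in\mathrm{TRI}$, we have $\mathbb E X_s=q_s$ and, for all distinct $i,j\neq s$,*

$$
\mathbb E X_i=q_i,\qquad \mathbb E X_iX_s=q_{is},\qquad \mathbb E X_iX_j\ge q_{ij}.
$$

*Proof.* By (1), $0\le q_{is}\le q_s$ and $0\le q_i-q_{is}\le1-q_s$. So every interval contains $0$ and lies in the range of $U$. That range has length 1, so probabilities are lengths. The lengths of $I_s$, $I_i$ and $I_i\cap I_s$ are $q_s$, $q_i$ and $q_{is}$, which gives the equalities.

If $I_i$ and $I_j$ are nested, their intersection has length $\min(q_i,q_j)$, which is at least $q_{ij}$ by (1). Otherwise, after exchanging $i$ and $j$ if necessary, their intersection is $[-q_{is},\,q_j-q_{js}]$. Its length $q_j+q_{is}-q_{js}$ is at least $q_{ij}$ by (2) with $k=s$. ∎

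**Corollary 5.** *For an almost balanced model with special variable $s$, and any $q\in\mathrm{TRI}$, there is a random configuration $X$ with $\mathbb EX_i=q_i$ for all $i$, with $\mathbb EX_iX_s=q_{is}$ for all $i\ne s$, and with $\mathbb Ef(X)\ge f(q)$.*

*Proof.* Flipping a variable in both $q$ and $X$ preserves these conclusions, so by Lemma 1 we may assume that the model is almost attractive. Lemma 4 then gives the equalities, and

$$
\mathbb Ef(X)-f(q)=\sum_{ij\in E:\ i,j\ne s}W_{ij}\,\bigl(\mathbb EX_iX_j-q_{ij}\bigr)\ \ge\ 0. \qquad ∎
$$

### 3.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For every $q\in\mathrm{TRI}$, Corollary 5 gives $f(q)\le\mathbb Ef(X)\le\max_xf(x)$. Every configuration lies in TRI, so the two maxima are equal. ∎

*Proof of Theorem 3.* If $q_s=t$, then $X_s=1$ with probability $t$ in Corollary 5. Hence

$$
f(q)\le\mathbb Ef(X)\le(1-t)M_0+tM_1 .
$$

For $b\in\{0,1\}$, choose a configuration $y^b$ with $y^b_s=b$ and score $M_b$. The convex combination $q^*=(1-t)y^0+ty^1$, taken in TRI, has $q^*_s=t$ and attains the bound. Its singleton entries lie in $\{0,t,1-t,1\}$.

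If $t\in\{0,1\}$, no variable is fractional. Otherwise the fractional variables form two classes:

$$
B=\{j:y^0_j=0,\ y^1_j=1\},\qquad C=\{j:y^0_j=1,\ y^1_j=0\}.
$$

Within $B$, all singleton and pair entries equal $t$, and within $C$ they all equal $1-t$. So pairs within a class are locked up. A pair with one variable in each class has $q^*_{ij}=0$ and $q^*_i+q^*_j=1$, so it is locked down. Any cycle passes between $B$ and $C$ an even number of times, so none is strong frustrated. ∎

### 3.3 Which Constraints Are Needed

Apart from the bounds $0\le q_i\le1$, Corollary 5 uses only the constraints of the pairs $\{s,i\}$, of the edges $ij\in E$, and of the triplets $\{s,i,j\}$ with $ij\in E$. Flipping preserves this collection, by the proof of Lemma 1. Theorems 2 and 3 therefore hold for the weaker relaxation that keeps only these pairs and triplets, which has $O(|V|+|E|)$ constraints.

## 4 Model Decomposition

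The rounding preserves the distribution of every single variable and of every pair containing $s$. This lets us join the roundings of different submodels. A *block* is a maximal 2-connected subgraph, a bridge, or an isolated vertex.

**Theorem 6.** *Let a binary pairwise model be the union of edge-disjoint almost balanced submodels $(V_a,E_a)$, $a=1,\dots,r$, with special variables $s_a$. Suppose that each overlap $S_a=V_a\cap(V_1\cup\dots\cup V_{a-1})$ satisfies one of the following:*

1. *$|S_a|\le1$;*
2. *$|S_a|=2$, and for some $b<a$ we have $S_a\subseteq V_b$ and $s_a,s_b\in S_a$ (possibly $s_a=s_b$).*

*Then LP+TRI is tight. In particular, it is tight if every block is almost balanced.*

*Proof.* Let $q\in\mathrm{TRI}$. Apply Corollary 5 to each submodel, with singleton potentials set to zero and $q$ restricted to $V_a$. This gives a random configuration $X^a$ on $V_a$.

We construct $X$ on $V_1,V_2,\dots$ in turn, so that its restriction to each $V_a$ is distributed as $X^a$. At step $a$, the part of $X$ already constructed has the same distribution on $S_a$ as $X^a$ does. Indeed, both have singleton marginals $q_i$. In case 2, with $S_a=\{i,j\}$, both also have pair marginal $q_{ij}$, because $S_a$ contains $s_a$ and $s_b$. These numbers determine the distribution. We may therefore draw $X$ on $V_a\setminus S_a$ from the conditional distribution of $X^a$ given the values on $S_a$.

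Now $\mathbb EX_i=q_i$ for all $i$, and the expected score of each edge set $E_a$ is at least its score under $q$. Summing gives $\mathbb Ef(X)\ge f(q)$, and tightness follows as before.

For the last claim, order the blocks by working outward from a root in each tree of the block forest. Each block then meets the earlier ones in at most one variable. ∎

## 5 Discussion

When $q_s=0$, the intervals are $[0,q_i]$ and are all nested. Lemma 4 is then the classical threshold argument for attractive models. Allowing a special variable adds one case, that of Figure 1, which is settled by one triangle inequality.

For $0<q_s<1$, the rule is threshold rounding of the conditional marginals $q_{is}/q_s$ when $U<0$, and of $(q_i-q_{is})/(1-q_s)$ when $U>0$. One could instead prove Theorem 2 by lifting $q$ to distributions on triplets, conditioning on $X_s$, and invoking the tightness of LP+LOC for balanced models. Computing the overlap of two intervals replaces all three steps.

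To see the link with two-commodity flows, add a point $0$ and define $d_{0i}=q_i$, $d_{ij}=q_i+q_j-2q_{ij}$ and $d_{ii}=0$. The probability that $X_i\ne X_j$ is the $\ell_1$ distance between the endpoint pairs of $I_i$ and $I_j$. By the identity $|u|+|v|=\max(|u+v|,|u-v|)$, this distance equals

$$
\max\bigl(|d_{0i}-d_{0j}|,\ |d_{si}-d_{sj}|\bigr),
$$

which is at most $d_{ij}$ by the triangle inequality. So Lemma 4 is the planar $\ell_1$–$\ell_\infty$ isometry mentioned in §1.1, written directly in terms of marginals.

The argument relies on a single variable meeting all frustrated cycles of each submodel. It does not give the general forbidden-minor characterization of Weller (2016).

## References

F. Barahona. On some weakly bipartite graphs. *Operations Research Letters*, 2:239–242, 1983.

D. Bertsimas, C. Teo and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

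B. Guenin. A characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B*, 83:112–168, 2001.

F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

T. C. Hu. Multi-commodity network flows. *Operations Research*, 11:344–360, 1963.

N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

C. Michini. Tight cycle relaxations for the cut polytope. Optimization Online preprint, version of September 2021.

M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

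M. Rowland, A. Pacchiano and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *AISTATS*, PMLR 54:10–18, 2017.

A. Schrijver. A short proof of Guenin's characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B*, 85:255–260, 2002.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

A. Weller. Characterizing tightness of LP relaxations by forbidding signed minors. In *UAI*, 2016.

A. Weller, M. Rowland and D. Sontag. Tightness of LP relaxations for almost balanced models. In *AISTATS*, PMLR 51:47–55, 2016, with supplementary material.
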